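# Entropy Is Enough: A Short Proof of the InfoBERT Adversarial Robustness Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Information Bottleneck regularization is used to make language models more robust to textual attacks. The main theorem of InfoBERT (Wang et al., 2021) bounds the gap between the label information in benign and adversarial features by word-level mutual information. Its published proof takes three lemmas and about sixty numbered lines of estimates. We prove the theorem in two steps: (*i*) label information is at most the sum of the entropies of the word features; and (*ii*) each of these entropies is at most the size of the feature support. The proof needs no additional hypothesis, gives absolute constants with no additive term, and passes through a stronger linear bound that is tight. We also show that the particular constants computed in the original appendix are invalid, and that our proof establishes the bound once their signs are repaired.

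## 1 Introduction

The Information Bottleneck (IB) principle (Tishby et al., 1999) asks for a representation $T$ of an input $X$ that has high mutual information (MI) with the label $Y$ and low MI with $X$. Pre-trained language models can be fooled by a few word substitutions (Jin et al., 2020), and Wang et al. (2021) proposed a word-level IB penalty as part of their defense, InfoBERT. Their main theoretical result, the Adversarial Robustness Bound, controls $|I(Y;T)-I(Y;T')|$ by square roots and fourth roots of the word-level quantities $I(X_i;T_i)$ and $I(X_i';T_i')$. Here primes mark the attacked sentence and its features.

The published proof, however, is long. It splits the gap into two entropy differences. The first is handled with a modulus of continuity for $x\log x$, a variance functional, Cauchy–Schwarz, Pinsker's inequality, several norm comparisons and a case distinction. The second is handled by counting adversarial neighbors under a specific model of the attack distribution.

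We observe that the benign and adversarial distributions need not be compared at all. The benign terms of the bound already dominate $I(Y;T)$, and the adversarial terms already dominate $I(Y;T')$. Since both quantities are nonnegative, the theorem follows.

This paper makes three contributions. (*i*) We give a proof of the Adversarial Robustness Bound in a few lines, using only the first properties of entropy. (*ii*) We strengthen the conclusion: the constants do not depend on the sentence length, the attack radius or the data distribution, and the support size disappears from a tight linear version. (*iii*) We give a counterexample to the explicit constants in the original proof, and supply valid ones.

## 2 Related Work

**Robustness via Information Bottleneck.** The closest work is Wang et al. (2021), whose Theorem 3.2 we reprove. Theirs is the only earlier proof that we know. Its main devices, namely the entropy split, the modulus of continuity and the variance functional, appear in the finite-sample analysis of IB by Shamir et al. (2010). That analysis gives bounds that decay with the sample size, and our argument does not replace it. The threat model of InfoBERT is adapted from Jacobsen et al. (2019). Zhang et al. (2022) give another IB-based defense for language models.

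**Deterministic Representations.** All of our ingredients are classical (Cover & Thomas, 2006, Chapter 2). The inequality $I(Y;T)\le I(X;T)$ is a basic fact of IB theory. The identity $I(X;T)=H(T)$ for discrete deterministic features is also well known, and Strouse & Schwab (2017) build a variant of IB with $H(T)$ as the compression term. Amjad & Geiger (2020) study the limitations of IB for deterministic networks, including its invariance under bijections. We introduce no new information inequality. Our contribution is to show that these elementary facts already imply the InfoBERT theorem.

## 3 Robustness Bounds from Entropy

We begin by recalling the threat model, which we need only to check that the examples in §4 are legitimate attacks.

**Definition 3.1** ($\epsilon$-bounded Textual Adversarial Examples; Wang et al., 2021). Fix a classifier $\mathcal F$, an oracle $o$ that supplies true labels, and a word embedding $f_\theta$. A sentence $x'=[x_1';\dots;x_n']$ is an *$\epsilon$-bounded adversarial example* for $x=[x_1;\dots;x_n]$ if $\mathcal F(x)=o(x)=o(x')\ne\mathcal F(x')$ and $\|f_\theta(x_i)-f_\theta(x_i')\|_2\le\epsilon$ for every $i$.

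Throughout, $X=[X_1;\dots;X_n]$ and $X'=[X_1';\dots;X_n']$ are random sentences with distributions $p$ and $q$, and $Y$ is the label. The feature sequences $T=[T_1;\dots;T_n]$ and $T'=[T_1';\dots;T_n']$ take values in a finite set $\mathcal T$. In particular, each $T_i$ and each $T_i'$ takes at most $|\mathcal T|$ values. The words of a sentence may be arbitrarily dependent. Logarithms are natural, and we write

$$
S=\sum_{i=1}^n I(X_i;T_i),\qquad S'=\sum_{i=1}^n I(X_i';T_i').
$$

### 3.1 Deterministic Feature Extractors

We first state the linear bound, and then the theorem of Wang et al. as its consequence.

**Theorem 3.1** (Linear Robustness Bound). *Let $T_i=f_\theta(X_i)$ and $T_i'=f_\theta(X_i')$ for a deterministic map $f_\theta$. Then*

$$
|I(Y;T)-I(Y;T')|\le\max\{S,S'\}. \tag{1}
$$

**Theorem 3.2** (Adversarial Robustness Bound). *Under the same hypothesis,*

$$
\begin{aligned}
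|I(Y;T)-I(Y;T')|\le B_0
&+B_1\sum_{i=1}^n|\mathcal T|^{1/2}I(X_i;T_i)^{1/2}
+B_2\sum_{i=1}^n|\mathcal T|^{3/4}I(X_i;T_i)^{1/4}\\
&+B_3\sum_{i=1}^n|\mathcal T|^{1/2}I(X_i';T_i')^{1/2}
+B_4\sum_{i=1}^n|\mathcal T|^{3/4}I(X_i';T_i')^{1/4}
\end{aligned} \tag{2}
$$

*for all nonnegative $B_0,\dots,B_4$ with $B_1+B_2\ge1$ and $B_3+B_4\ge1$. For example, one may take $B_0=0$ and $B_1=B_2=B_3=B_4=\tfrac12$.*

Theorem 3.1 comes from the chain $0\le I(Y;T)\le H(T)\le\sum_iH(T_i)=S$. Theorem 3.2 then follows because a number $h\in[0,|\mathcal T|]$ is at most both $|\mathcal T|^{1/2}h^{1/2}$ and $|\mathcal T|^{3/4}h^{1/4}$. Appendix A justifies each step.

Wang et al. assert Eq. (2) for some constants that may depend on $n$, $\epsilon$ and $p$. Theorem 3.2 proves this statement in full without using that freedom. It holds for every $X'$, and so for every $\epsilon$-bounded attack. Taking $Y=X$ in the chain also gives $I(X;T)\le S$. This recovers their other theorem, the localized lower bound on the IB objective, which amounts to $I(X;T)\le nS$.

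The proof also explains what the bound means. Features with small word-level MI hold little label information, so an attack has little to remove. If $f_\theta$ is injective on the vocabulary, then $I(X_i;T_i)=H(X_i)$ wherever the embeddings are placed, an instance of the invariance discussed by Amjad & Geiger (2020).

### 3.2 Noisy Feature Extractors

The original theorem concerns deterministic features, but the argument does not depend on this restriction.

**Theorem 3.3** (Robustness Bound for Noisy Features). *Suppose that, given $(X,Y)$, the features $T_i$ are independent and the law of $T_i$ depends only on $X_i$. Suppose the same for $(X',Y)$ and $T'$, with $\mathcal T$ still finite. Then the conclusions of Theorems 3.1 and 3.2 hold.*

## 4 Examples

In this section, we examine the sharpness of Theorem 3.1 and compare our constants with the original ones. Nothing here is needed for the proofs.

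### 4.1 Setup

Both examples use the four-word vocabulary $\{0,1,0',1'\}$, one-dimensional embeddings and $\epsilon=1$. The oracle labels a sentence by erasing its primes. The benign sentence $X$ is uniform on $\{0,1\}^n$, and the attack adds a prime to every word. Thus $Y=o(X)=o(X')$.

### 4.2 Results

**Tightness of the Linear Bound.** Let $f_\theta(0)=-1$, $f_\theta(1)=1$ and $f_\theta(0')=f_\theta(1')=0$. The classifier reads the label from the signs of the features, and returns an extra class $\bot$ if any feature is zero. Definition 3.1 is satisfied. Since $T$ determines $Y$ and $T'$ is constant,

$$
I(Y;T)=S=n\log2,\qquad I(Y;T')=S'=0.
$$

Hence Eq. (1) is an equality for every $n$.

**Comparison with the Original Constants.** The theorem of Wang et al. leaves its constants unspecified, but their appendix arrives at

$$
B_0=\log C,\quad B_1=\sqrt n\,B\log\tfrac1B,\quad B_2=n^{1/4}B,\quad
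B_3=\sqrt n\,B'\log\tfrac1{B'},\quad B_4=n^{1/4}B'. \tag{3}
$$

Here $C\ge1$ is the largest number of adversarial examples of a benign representation, and

$$
B=\frac{4\sqrt{2\log2}}{\min_{x:\,p(x)>0}p(x)},\qquad
B'=\frac{4\sqrt{2\log2}}{\min_{x:\,q(x)>0}q(x)}.
$$

Since $B,B'>4$, the coefficients $B_1$ and $B_3$ are negative. With these literal values, Eq. (2) can fail.

To see this, take $n=1$, $f_\theta(0)=f_\theta(1')=0$, $f_\theta(1)=f_\theta(0')=1$ and $\mathcal F=f_\theta$. Each benign word has exactly one adversarial example, its primed copy, so $C=1$. We have $T=Y$ and $T'=1-Y$, so the left side of Eq. (2) is $0$. Moreover, $|\mathcal T|=2$, $I(X;T)=I(X';T')=\log2$, and $B=B'=8\sqrt{2\log2}>e^2$. The right side is therefore

$$
2B\Big[(8\log2)^{1/4}-\sqrt{2\log2}\,\log B\Big]<2B\,(1.7-2)<0.
$$

The sign matters in the case distinction of the original proof, where a lower bound on $I(X;T)$ is substituted into a term with coefficient $B\log(1/B)$.

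Now replace $B_1$ and $B_3$ in Eq. (3) by any nonnegative numbers, such as zero or their absolute values. Since $B_0\ge0$ and $B_2,B_4>1$, Theorem 3.2 applies. Every such repair of the explicit bound is thus a special case of our result.

## 5 Conclusion

We have derived the Adversarial Robustness Bound of InfoBERT from the subadditivity of entropy and the bound on entropy by support size. The argument gives absolute constants, yields a tight linear bound, and extends to noisy word features. It also shows that the theorem expresses a limit on how much information the features can hold, and is independent of the geometry of the attack. The empirical findings of Wang et al. (2021) are not affected by this analysis.

## A Appendix: Proofs

We use three textbook facts (Cover & Thomas, 2006, §§2.4 and 2.6). Here $U,U_1,\dots,U_n$ take finitely many values and $V$ is any random variable.

- **(F1)** $0\le I(V;U)=H(U)-H(U\mid V)\le H(U)$, with equality on the right when $U$ is a function of $V$.
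- **(F2)** $H(U_1,\dots,U_n)\le\sum_iH(U_i)$.
- **(F3)** $H(U)\le\log m$ if $U$ takes at most $m$ values.

### A.1 Proof of Theorem 3.1

Since $T_i$ is a function of $X_i$, (F1) gives $I(X_i;T_i)=H(T_i)$. By (F1) and (F2),

$$
0\le I(Y;T)\le H(T)\le\sum_{i=1}^nH(T_i)=S.
$$

Likewise $0\le I(Y;T')\le S'$. Hence $I(Y;T)-I(Y;T')$ lies in $[-S',S]$, which gives Eq. (1). $\square$

### A.2 Proof of Theorem 3.2

Let $h=I(X_i;T_i)$. By (F1) and (F3), $0\le h\le\log|\mathcal T|\le|\mathcal T|$. Since $B_1,B_2\ge0$ and $B_1+B_2\ge1$,

$$
h\le B_1h+B_2h\le B_1|\mathcal T|^{1/2}h^{1/2}+B_2|\mathcal T|^{3/4}h^{1/4}.
$$

Summing over $i$ shows that the $B_1$ and $B_2$ terms of Eq. (2) total at least $S$. Likewise the $B_3$ and $B_4$ terms total at least $S'$. The right side of Eq. (2) is therefore at least $B_0+S+S'\ge\max\{S,S'\}$, and Eq. (1) completes the proof. $\square$

### A.3 Proof of Theorem 3.3

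We use the standard computation for memoryless channels (Cover & Thomas, 2006, §7.9). By hypothesis, $H(T\mid X,Y)=\sum_iH(T_i\mid X_i)$. Conditioning does not increase entropy, so $H(T\mid Y)\ge H(T\mid X,Y)$. Together with (F1) and (F2), this gives

$$
0\le I(Y;T)\le H(T)-H(T\mid X,Y)\le\sum_{i=1}^n\big[H(T_i)-H(T_i\mid X_i)\big]=S.
$$

The same holds for $T'$, so Eq. (1) follows. The argument in §A.2 uses only Eq. (1), (F1) and (F3), and applies unchanged. $\square$
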